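# A short proof of the partition into linearity cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goberna, Terlaky and Todorov proved that the set on which a convex positively homogeneous function $f$ on $\mathbb{R}^n$ is finite splits into maximal relatively open convex cones on which $f$ is linear. This note proves their theorem by exhibiting the cones. The one through $c$ consists of the vectors $\alpha c+\beta x$ such that $\alpha,\beta>0$ and $f(x)+f(c-x)=f(c)$. The verification uses only the definitions, and it holds in every real linear space if relative openness is understood algebraically. The consequences for the optimal value of a linear semi-infinite program are also derived.

**Key words** Linearity cone, sublinear function, sensitivity analysis, linear semi-infinite programming.

## 1 Introduction

Given a convex positively homogeneous function $f$ and a point $c$ where it is finite, we give a formula for the largest relatively open convex cone through $c$ on which $f$ is linear. The existence of these *linearity cones*, and the fact that they form a partition, is the main structural theorem in the work of Goberna, Terlaky and Todorov [5, Propositions 1–3] on linear semi-infinite programming (LSIP). Their proof first shows that linearity passes to finite sums of relatively open convex cones with a common point. This step takes two lemmas, a minimal subfamily of full dimension, an adapted basis and a change of coordinates. The largest cone is then obtained as a directed union. (All numbering and comparisons refer to the 2006 version of [5].)

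The closest related results concern sets. A convex set is partitioned by its maximal relatively open convex subsets: see Rockafellar [7, Theorem 18.2] and, for general linear spaces, Dubins [4], Díaz Millán and Roshchina [3], and Weis [9, Theorem 6.8]. For a convex cone, Gorokhovik [6, Section 2] obtains the pieces as the equivalence classes of a dominance preorder, which are Thompson's parts [8] in the case of an ordering cone. The theorem of [5] can be deduced by applying these results to the epigraph of $f$. One must then also show that the piece through $(c,f(c))$ lies in the graph, and carry openness and maximality between the graph and the domain.

The proof below needs neither the theorem for sets nor this transfer. It rests on one observation: the minimizers of $x\mapsto f(x)+f(c-x)$ form a convex set, invariant under $x\mapsto c-x$, on which $f$ is concave as well as convex. This set has classical antecedents. For a norm it is the metric segment from $0$ to $c$ (see [2]). In general it is the projection of an order interval of the epigraph, and generating a face from an order interval is the conic form of Alfsen's formula ([1, p. 121], [9, Proposition 4.1]). Our maximality step compares two points in both directions, as in [6] and [8]. No result of these works is assumed.

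We now fix the terminology. Let $X$ be a real linear space; the setting of [5] is $X=\mathbb{R}^n$. We write $\mathbb{R}_{++}$ for the positive reals and $\overline{\mathbb{R}}=\mathbb{R}\cup\{\pm\infty\}$, with $(+\infty)+(-\infty)=+\infty$. A *cone* is a set closed under multiplication by positive scalars, so it is convex exactly when it is closed under addition.

A function $f:X\to\overline{\mathbb{R}}$ is *homogeneous* if $f(\alpha x)=\alpha f(x)$ for all $x\in X$ and $\alpha>0$. As in [5], $f$ is *linear* on a convex set if it is finite, convex and concave there. A homogeneous function satisfies $f(x+y)=2f\left(\frac{x+y}{2}\right)$. Hence it is subadditive if it is convex, and it is linear on a convex cone exactly when it is finite and additive there.

A convex set $C$ is *relatively open* if, for all $x\in C$ and $d\in\operatorname{span}(C-C)$, we have $x+\varepsilon d\in C$ for some $\varepsilon>0$. In $\mathbb{R}^n$ this is the usual notion, as one sees by letting $\pm d$ run through a basis of $\operatorname{span}(C-C)$ and taking a convex hull. For a nonempty convex cone the condition reads as follows (cf. [6, Proposition 3]):

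$$
\text{for all } x,y\in C \text{ there exists } \varepsilon>0 \text{ such that } x-\varepsilon y\in C. \tag{1}
$$

Indeed, in that case $C-C=\operatorname{span}C$. Taking $d=-y$ gives (1). Conversely, if $d=u-y$ with $u,y\in C$, then (1) gives $x+\varepsilon d=(x-\varepsilon y)+\varepsilon u\in C$.

Section 2 contains the whole proof of the theorem. Section 3 applies it to perturbations of the costs or of the right-hand side of an LSIP problem. Section 4 treats simultaneous perturbations, and Section 5 concludes.

## 2 Linearity cones

In this section $f:X\to\overline{\mathbb{R}}$ is convex and homogeneous, and $E:=\{x\in X\mid f(x)\in\mathbb{R}\}$. Thus $E=\operatorname{dom}f$ if $f$ is proper. We assume neither properness nor semicontinuity.

**Proposition 1** *Given $c\in E$, let*

$$
S_c:=\{x\in X\mid f(x)+f(c-x)=f(c)\},\qquad C_c:=\{\alpha c+\beta x\mid \alpha,\beta>0,\ x\in S_c\}.
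$$

*Then $C_c$ is the largest relatively open convex cone that contains $c$ and on which $f$ is linear.*

**Proof:** Put $G:=\mathbb{R}_{++}S_c$, so that $C_c=\mathbb{R}_{++}c+G$.

*Linearity.* By subadditivity, the convex function $x\mapsto f(x)+f(c-x)$ is bounded below by $f(c)$, and it takes this value at $c/2$. So $S_c$ is its set of minimizers, which is convex. On $S_c$ both summands are finite and $f(x)=f(c)-f(c-x)$ is concave, so $f$ is linear on $S_c$. Therefore $G$ is a convex cone, and $f$ is linear on it, because for $x,y\in S_c$ and $\alpha,\beta>0$,

$$
f(\alpha x+\beta y)=(\alpha+\beta)\,f\!\left(\frac{\alpha x+\beta y}{\alpha+\beta}\right)=\alpha f(x)+\beta f(y).
$$

Since $c/2\in G$, the convex cone $C_c$ satisfies $c\in C_c\subset G$. In particular, $f$ is linear on $C_c$.

*Openness.* Let $x,y\in C_c$. Write $x=\alpha c+g$ and $y=\beta s$, with $\alpha,\beta>0$, $g\in G$ and $s\in S_c$. By the symmetry of its definition, $S_c$ contains $c-s$. Hence

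$$
x-\frac{\alpha}{2\beta}\,y=\frac{\alpha}{2}\,c+\left(\frac{\alpha}{2}(c-s)+g\right)\in C_c,
$$

which is (1).

*Maximality.* Let $C$ be a relatively open convex cone through $c$ on which $f$ is linear, and let $x\in C$. By (1), $c-\varepsilon x\in C$ for some $\varepsilon>0$. Additivity on $C$ gives $f(\varepsilon x)+f(c-\varepsilon x)=f(c)$, that is, $\varepsilon x\in S_c$. Thus $C\subset G$. By (1) again, $x-\eta c\in C\subset G$ for some $\eta>0$, and so $x\in C_c$. □

**Corollary 1** *(i) The distinct cones $C_c$, $c\in E$, form a partition of $E$.*

*(ii) If $f$ is linear on each of the relatively open convex cones $K_1,\dots,K_m$, and these have a common point $c$, then $f$ is linear on $K_1+\dots+K_m$.*

**Proof:** (i) We have $c\in C_c\subset E$. If $z\in C_c$, maximality gives $C_c\subset C_z$. Then $c\in C_z$, so also $C_z\subset C_c$. Hence two cones that share a point $z$ both equal $C_z$.

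(ii) Each $K_i$ lies in $C_c$, which is closed under addition. □

For $X=\mathbb{R}^n$, Corollary 1(ii), Proposition 1 and Corollary 1(i) give Propositions 1, 2 and 3 of [5], respectively. The concave case follows by passing to $-f$, which leaves $S_c$ and $C_c$ unchanged.

Two details of the formulation in [5] deserve mention. First, the hypothesis $c\in E$ is tacit in [5, Proposition 2], since linearity includes finiteness. Second, the partition is stated there for $E\setminus\{0\}$. It is obtained by deleting the origin from the one cone, if any, that contains it. That cone may be larger than $\{0\}$, as $f\equiv0$ shows.

The following example shows the role of the term $\alpha c$.

**Example 1** *Let $f(x)=|x_1|+|x_2|$ on $\mathbb{R}^2$. For $c=(1,1)$ we get $S_c=[0,1]^2$, so $G$ is the closed positive quadrant. Adding $\mathbb{R}_{++}c$ removes its boundary and leaves $C_c=\mathbb{R}^2_{++}$. For $c=(1,0)$ we get $S_c=[0,1]\times\{0\}$ and $C_c=\mathbb{R}_{++}\times\{0\}$.*

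## 3 Perturbing c or b

Let $T$ be the disjoint union of two index sets $U$ and $V$, and let $a_t\in\mathbb{R}^n$ for $t\in T$. For $z\in\mathbb{R}^n$ and $w\in\mathbb{R}^T$, consider the pair

$$
\begin{array}{llll}
P(z,w): & \text{Inf } z'x & \text{s.t.} & a_t'x\ge w_t\ (t\in U),\quad a_t'x=w_t\ (t\in V),\\[4pt]
D(z,w): & \text{Sup } \sum_{t\in T}\lambda_tw_t & \text{s.t.} & \sum_{t\in T}\lambda_ta_t=z,\quad \lambda_t\ge0\ (t\in U),
\end{array}
$$

where $\lambda:T\to\mathbb{R}$ has finite support. Denote the optimal values by $v^P(z,w)$ and $v^D(z,w)$, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The nominal data are $(c,b)$.

The functions $v^P(\cdot,b)$ and $v^D(\cdot,b)$ are concave and homogeneous on $\mathbb{R}^n$, while $v^P(c,\cdot)$ and $v^D(c,\cdot)$ are convex and homogeneous on $\mathbb{R}^T$. Indeed, the first is an infimum and the last a supremum of linear functions. For the other two, a positive combination of feasible solutions is feasible for the same combination of the parameters. Section 2 therefore applies to all four.

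The next result contains [5, Proposition 7] and adds a converse for two-sided segments.

**Proposition 2** *Let $v$ be one of these four functions, let $p$ be the nominal value ($c$ or $b$) of its argument, and assume that $v(p)$ is finite. Let $C_p$ be the linearity cone of $v$ at $p$. For any direction $d$, the following are equivalent:*

*(i) $d\in\operatorname{span}C_p$.*

*(ii) $v$ is linear on $[p-\varepsilon d,\,p+\varepsilon d]$ for some $\varepsilon>0$.*

*(iii) $v(p+\varepsilon d)+v(p-\varepsilon d)=2v(p)$ for some $\varepsilon>0$.*

**Proof:** Under (i), the segment in (ii) lies in the relatively open cone $C_p$ for small $\varepsilon$, so (ii) holds. Clearly (ii) implies (iii). Under (iii), homogeneity gives $x:=(p+\varepsilon d)/2\in S_p$. Then $\varepsilon d=(p+2x)-2p\in C_p-C_p$, which yields (i). □

## 4 Perturbing c and b

The sensitivity results of [5] based on optimal partitions do not depend on linearity cones. We include them for completeness, with the argument of [5, Proposition 9] in condensed form.

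A triple $(B,N,Z)$ is an *optimal partition* for $P(z,w)$ if there are feasible solutions $x$ of $P(z,w)$ and $\lambda$ of $D(z,w)$ such that

$$
B=\{t\in U\mid a_t'x>w_t\},\quad N=\{t\in U\mid\lambda_t>0\},\quad B\cap N=\emptyset,\quad Z=U\setminus(B\cup N).
$$

**Proposition 3** *Assume that the problems $P(c^i,b^i)$, $i\in I$, share an optimal partition $(B,N,Z)$, realized by pairs $(x^i,\lambda^i)$. Let $z=\sum_i\delta_ic^i$ and $w=\sum_j\gamma_jb^j$ be finite convex combinations. Then $P(z,w)$ and $D(z,w)$ are solvable, and*

$$
v^P(z,w)=v^D(z,w)=\sum_{i,j}\delta_i\gamma_j\,(c^i)'x^j. \tag{2}
$$

**Proof:** Every feasible pair $(x,\lambda)$ for the data $(z,w)$ satisfies

$$
z'x-\sum_{t\in T}\lambda_tw_t=\sum_{t\in U}\lambda_t(a_t'x-w_t)\ge0. \tag{3}
$$

The pair $x=\sum_j\gamma_jx^j$, $\lambda=\sum_i\delta_i\lambda^i$ is feasible, with $\lambda_t=0$ on $U\setminus N$ and $a_t'x=w_t$ on $U\setminus B$. Since $B\cap N=\emptyset$, it gives equality in (3). So both solutions are optimal, and their common value $z'x$ is the right-hand side of (2). □

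By (2), the optimal value is linear in each argument separately on $\operatorname{conv}\{c^i\}\times\operatorname{conv}\{b^i\}$. Taking $\delta=\gamma$ shows that it is quadratic in the weights on $\operatorname{conv}\{(c^i,b^i)\}$. This is [5, Proposition 9]. The cases where all $b^i=b$ or all $c^i=c$ are [5, Propositions 6 and 8].

## 5 Conclusions

The linearity cone of $f$ at $c\in E$ is determined by the equality case of the single inequality $f(c)\le f(x)+f(c-x)$. This has two consequences:

1. The partition theorem reduces to three direct checks on an explicit set. No bases, dimension counts, directed unions, faces or separation theorems are needed. Linearity on sums of cones, the longest step in [5], becomes a one-line corollary.

2. Dimension plays no role, so linearity cones also exist for perturbations of the right-hand side when $T$ is infinite, wherever the optimal value is finite. In that case they are relatively open in the algebraic sense, and we make no claim about openness for the uniform distance on $\mathbb{R}^T$.
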